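# Sufficiency of the Differential Equation for Penalized Likelihood Curves, with a Sharp Bound for the "Wp" Smoother

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mächler (1995) derived a boundary value problem that is necessary for a maximum penalized likelihood (MPL) estimate with penalty $R[f]=\int_a^b\big(\frac{d^k}{dx^k}F(x,f^{(\nu)})\big)^2dx$. We determine when it is sufficient. For $k\ge1$ and smooth links $F(x,g)$ with $F_g\ne0$ and range independent of $x$, we list all penalties for which every solution is a global minimizer whenever the negative log likelihood is convex. For every other such penalty, there are least squares data with a solution that is both rougher and worse fitting than another curve.

The "Wp" penalty is not on the list. Nevertheless, for fixed inflection points and a convex negative log likelihood, a solution with $0<(b-a)R[f]\le\pi^2/4$ fits best among all curves that are no rougher. The constant is sharp.

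For any $B>0$, the "Wp" curves with $R[f]\le B$ are covered exactly by a family of convex sets with $\lceil\frac2\pi\sqrt{(b-a)B}\rceil-1$ real parameters. Fewer parameters do not suffice if they are to depend continuously on the curve.

*AMS subject classifications.* Primary 62G08; secondary 49K15, 26D10, 90C26.

*Key words and phrases.* Maximum penalized likelihood; Roughness penalty; Global optimality; Monotone smoothing; Opial inequality.

## 1 Introduction

A penalized curve estimate is defined by a minimization, but it is often computed from a differential equation. For smoothing splines nothing is lost in this step, because the criterion is convex. Penalties that enforce positivity, monotonicity or a given number of inflection points act on a nonlinear transform of the curve. The equation may then have solutions that are not the estimate.

As an example, take the monotone smoother of Ramsay (1998), which has $f'>0$ and penalty $\int_a^b(f''/f')^2$. Suppose that a computed least squares curve satisfies the equation and its boundary conditions. Can an equally smooth increasing curve fit better? We show that it cannot if the penalty is positive and at most $\pi^2/(4(b-a))$, whatever the data. No larger constant has this property.

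**Maximum Penalized Likelihood.** Let $S[f]$ be a scatter term, such as the negative log likelihood $\sum_i\rho_i(y_i-f(x_i))$, and let $R[f]$ measure roughness. The estimate can be defined in *restricted* or in *penalized* form:

$$\text{minimize } S[f]\ \text{ subject to } R[f]\le B, \tag{1}$$

$$\text{minimize } J_\lambda[f]=S[f]+\lambda R[f]. \tag{2}$$

Mächler (1995, Theorem 1) treats $R[f]=\int(h_f^{(k)})^2$ with $h_f(x)=F(x,f^{(\nu)}(x))$. He shows that a smooth minimizer of (2) solves an explicit boundary value problem. His main application is the "Wp" smoother, where $k=1$ and $f''=\pm(x-w_1)\cdots(x-w_{n_w})e^{h_f}$. Ramsay's smoother is the same construction with $f'=e^{h_f}$.

**Convex Penalties.** The converse is classical when $S$ and $R$ are convex. This covers splines (Kimeldorf and Wahba, 1971; Cox, 1983) and the link $F=\sqrt g$ with $k=1$ (Huber, 1974; de Montricher, Tapia and Thompson, 1975). More generally, $\Phi'(u)^2u'^2$ is convex in $(u,u')$ when $1/\Phi'^2$ is concave; see Dolbeault, Nazaret and Savaré (2009).

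Riedel (2018) prescribes the inflection points but keeps a convex penalty, and obtains uniqueness and duality. Silverman (1982) penalizes $\log f$ in density estimation, where the scatter term is convex in $\log f$. The least squares scatter lacks that property.

For nonconvex problems, the closest general idea is the principle of Polyak (2001) that the image of a small Hilbert ball under a regular smooth map is convex. Reißig (2007) gives second order criteria for such convexity. We know of no earlier result that gives the convexity range of the "Wp" constraint.

In section 2 we show that, for $k\ge1$ and the regular links defined there, the equation is sufficient for all convex scatter terms exactly in the known convex cases, up to a change of location and scale depending on $x$. In section 3 we prove a sharp converse for the nonconvex "Wp" penalty in the form (1), at every roughness level. The inflection points are fixed throughout.

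## 2 The Differential Equation and Its Converse

Fix $k\ge1$ and $\nu\ge0$, and put $L=b-a$. Write $H^k$ for the Sobolev space on $[a,b]$ and $\mathcal P_j$ for the polynomials of degree less than $j$, with $\mathcal P_0=\{0\}$. It is convenient to specify the inverse of the link. Let

- $I$ be an open interval and $G\in C^{k+2}([a,b]\times I)$, with $G_h=\partial G/\partial h>0$;
- $p$ be continuous on $[a,b]$, with a finite number $n_w$ of distinct zeros.

The admissible curves and their roughness are

$$\mathcal F=\{f\in C^\nu[a,b]:\ f^{(\nu)}=p\,G(\cdot,h_f),\ h_f\in H^k,\ h_f([a,b])\subset I\},\qquad R[f]=\int_a^b\big(h_f^{(k)}\big)^2. \tag{3}$$

Put $\mathcal F_B=\{f\in\mathcal F:R[f]\le B\}$. In Mächler's notation, $F_g=1/(pG_h)$. The choice $p=\pm1$ covers every $C^{k+2}$ link with $F_g\ne0$ whose range is an interval independent of $x$. The "Wp" smoother has $G=e^h$ and $p=\pm\prod_j(x-w_j)$.

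Let $T$ denote $\nu$-fold integration from $a$. Each $f\in\mathcal F$ is uniquely $P+T(pu)$, with $P\in\mathcal P_\nu$ and $u=G(\cdot,h_f)$. In the linear coordinates $(P,u)$, the class $\mathcal F$ is an open convex subset of $\mathcal P_\nu\times H^k$, and we give it that topology. The map $h_f\mapsto u$ is a $C^2$ diffeomorphism, so $R$ is of class $C^2$.

A *direction* is a function $\eta=P+T(pz)$ with $P\in\mathcal P_\nu$ and $z\in H^k$. Put $h=h_f$, $v=z/G_h(\cdot,h)$ and $\chi=G_{hh}/G_h$. Then $v$ ranges over $H^k$. Along $f+t\eta$, the first two derivatives of $h$ at $t=0$ are $v$ and $-\chi v^2$. Hence

$$R'[f]\eta=2\int h^{(k)}v^{(k)},\qquad \tfrac12R''[f](\eta,\eta)=Q_h(v):=\int\Big\{(v^{(k)})^2-h^{(k)}\big(\chi(\cdot,h)v^2\big)^{(k)}\Big\}. \tag{4}$$

A *scatter term* is a function $S:\mathcal F\to\mathbb R$ such that, for each $f$, there is a finite signed measure $S_f^{[0]}$ with

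$$S'[f]\eta:=\frac d{dt}S[f+t\eta]\Big|_{t=0}=\int\eta\,dS_f^{[0]}\quad\text{for all directions }\eta.$$

For a measure $\mu=\mu^{[0]}$ on $[a,b]$, let $\mu^{[j]}(x)=\int_{[a,x]}\frac{(x-t)^{j-1}}{(j-1)!}\,d\mu(t)$ for $j\ge1$. We identify an integrable function with the measure of which it is the density.

We call $f\in\mathcal F$ a *solution* with parameter $\lambda>0$ if $h=h_f$ satisfies Mächler's boundary value problem

$$h^{(2k)}=\sigma:=\frac{(-1)^{\nu+k+1}}{2\lambda}\,p\,G_h(\cdot,h)\,S_f^{[\nu]}, \tag{5}$$

$$S_f^{[j]}(b)=0\ \ (1\le j\le\nu),\qquad h^{(j)}(a)=h^{(j)}(b)=0\ \ (k\le j<2k). \tag{6}$$

Precisely, (5) and the conditions on $h$ in (6) mean that $h^{(k)}=\sigma^{[k]}$ a.e. and $\sigma^{[j]}(b)=0$ for $1\le j\le k$. This reading allows for point masses when $\nu=0$.

A *design* is a set of distinct points $x_1,\dots,x_n\in[a,b]$. Its *mesh* is the largest distance from a point of $[a,b]$ to the design. *Least squares* means $S[f]=\sum_i(y_i-f(x_i))^2$.

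A solution $f$ is *dominated* if some $f_1\in\mathcal F$ has $R[f_1]<R[f]$ and $S[f_1]<S[f]$. It then minimizes neither (1) nor (2), for any $B$ or $\lambda$.

**Theorem 1.** *Let $k\ge1$ and $\nu\ge0$, and let $p$ and $G$ be as above.*

*(i) A curve $f\in\mathcal F$ is a solution with parameter $\lambda$ if and only if $S'[f]+\lambda R'[f]=0$. Thus every minimizer of (2) is a solution. If $B>0$ and $f$ minimizes (1) with $S'[f]\ne0$, then $R[f]=B$ and $f$ is a solution for some $\lambda>0$.*

*(ii) The following are equivalent.*

- *a) For every convex scatter term and every $\lambda>0$, each solution is a global minimizer of (2).*
- *b) No least squares problem has a dominated solution.*
- *c) $R$ is convex on $\mathcal F$.*
- *d) $G(x,h)=\alpha(x)+\beta(x)\Gamma(h)$ with $\beta>0$ and $\Gamma'>0$, where $\Gamma'''\le0$ if $k=1$, and $\Gamma$ is affine if $k\ge2$.*

*(iii) If d) fails, then for every design of sufficiently small mesh and every sufficiently large $\lambda$ there are responses $y_i$ for which the least squares problem has a dominated solution. If $k\ge2$, its roughness can be made arbitrarily small.*

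Part (i) is Mächler's equation without two of his hypotheses. We do not assume $f\in C^{2k+\nu}$, nor that the first $k-1$ derivatives of $F_g$ along the curve are nonzero at $a$ and $b$. His theorem also admits $k=0$, zeros of $F_g$ and ranges depending on $x$, which we do not treat. Parts (ii) and (iii) give the converse. With $\Phi=\Gamma^{-1}$, the condition $\Gamma'''\le0$ says that $1/\Phi'^2$ is concave.

The proof uses two lemmas. The first is integration by parts. The second, proved in Appendix A, turns a failure of convexity into a finite data set.

**Lemma 2.** *A finite signed measure $\mu$ annihilates $\mathcal P_r$ if and only if $\mu^{[j]}(b)=0$ for $1\le j\le r$. In that case $\int\eta\,d\mu=(-1)^r\int\eta^{(r)}\mu^{[r]}\,dx$ for $r\ge1$ and $\eta\in H^r$.*

**Proof:** The powers $(b-t)^{j-1}$, $1\le j\le r$, span $\mathcal P_r$. Up to an element of $\mathcal P_r$, Taylor's formula at $b$ gives $\eta(t)=(-1)^r\int_t^b\frac{(x-t)^{r-1}}{(r-1)!}\eta^{(r)}(x)\,dx$. Now apply Fubini's theorem. ∎

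**Lemma 3.** *(i) Let $f_0\in\mathcal F$, and let $X_N$ be designs whose mesh tends to zero. There are $f_N\to f_0$ in $\mathcal F$ such that, for all large $N$ and every $\lambda>0$, the curve $f_N$ is a least squares solution on $X_N$ with parameter $\lambda$ for suitable responses.*

*(ii) Let $0\le B<B'$, and suppose that $\mathcal F_B$ is not convex. For every design of sufficiently small mesh and every sufficiently large $\lambda$, there are responses with a dominated least squares solution of roughness less than $B'$.*

**Proof of Theorem 1:** (i): Directions in $\mathcal P_\nu$ do not change $R$. By Lemma 2, stationarity in these directions is the first half of (6). Given this, Lemma 2 and (4) turn stationarity in all directions into

$$\int h^{(k)}v^{(k)}=(-1)^k\int v\,d\sigma\qquad\text{for all }v\in H^k.$$

For $v\in\mathcal P_k$, this says that $\sigma^{[j]}(b)=0$ for $1\le j\le k$. By Lemma 2, the right side then equals $\int\sigma^{[k]}v^{(k)}$. Since $v^{(k)}$ is arbitrary in $L^2$, the identity becomes $h^{(k)}=\sigma^{[k]}$. All steps are reversible.

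Let $f$ minimize (1), with $S'[f]\ne0$. Then $f$ is not interior to $\mathcal F_B$, so $R[f]=B$. Taking $v=h$ in (4) shows that $R'[f]\ne0$. If $R'[f]\eta<0$, then $f+t\eta\in\mathcal F_B$ for small $t>0$, so $S'[f]\eta\ge0$. The two linear functionals therefore satisfy $S'[f]=-\lambda R'[f]$ with $\lambda\ge0$, and $\lambda\ne0$ because $S'[f]\neq0$.

(ii): *d) implies c).* For $k\ge2$, the function $h_f$ depends affinely on $u$, so $R$ is convex. For $k=1$, we have $\chi=\Gamma''/\Gamma'$ and $\chi'+\chi^2=\Gamma'''/\Gamma'$. Completing the square in (4) gives

$$Q_h(v)=\int\Big\{\big(v'-\chi(h)h'v\big)^2-\frac{\Gamma'''(h)}{\Gamma'(h)}\,h'^2v^2\Big\}, \tag{7}$$

which is nonnegative if $\Gamma'''\le0$.

*c) implies a)* by (i), since a stationary point of a convex function is a minimizer. Clearly *a) implies b)*.

*b) implies d).* By Lemma 3(ii), it suffices to deduce d) from the convexity of all $\mathcal F_B$, $B>0$. Their intersection $\mathcal F_0$ is then convex.

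Take $c\in I$ and $V\in\mathcal P_k$. For small $\epsilon$, there are curves in $\mathcal F_0$ with $h_f=c\pm\epsilon V$. Their midpoint has a function $h_\epsilon\in\mathcal P_k$ determined by

$$G(x,h_\epsilon)=\tfrac12\{G(x,c+\epsilon V)+G(x,c-\epsilon V)\}.$$

By Taylor expansion, $2(h_\epsilon-c)/\epsilon^2\to\chi(\cdot,c)V^2$ pointwise. As $\mathcal P_k$ is closed under pointwise limits,

$$\chi(\cdot,c)\,V^2\in\mathcal P_k\qquad\text{for all }V\in\mathcal P_k,\ c\in I. \tag{8}$$

The choice $V=1$ shows that $\chi(\cdot,c)\in\mathcal P_k$. If $k\ge2$, the choice $V=x^{k-1}$ then forces $\chi=0$, since $2k-2\ge k$. This is d).

If $k=1$, then (8) says that $\chi$ does not depend on $x$. Integrating twice gives $G=\alpha+\beta\Gamma$, with $\Gamma'=\exp\int\chi$.

Suppose that $\Gamma'''(c)>0$ for some $c$. On a compact interval $I_0\subset I$ around $c$ we have $\Gamma'^2\le C_1$ and $\Gamma'\Gamma'''\ge C_2>0$. Let $h$ be a zigzag function with values in $I_0$ and $|h'|=A$ a.e. For $v=\Gamma'(h)\zeta$, formula (7) gives

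$$Q_h(v)\le C_1\int\zeta'^2-C_2A^2\int\zeta^2.$$

For large $A$, this is negative definite on the two-dimensional space of affine $\zeta$. Hence some $v$ has $\int h'v'=0$ and $Q_h(v)<0$. By (4), $R$ has a strict local maximum along the corresponding line. So some $\mathcal F_B$ with $B>0$ is not convex, a contradiction.

(iii): We have just shown that some $\mathcal F_B$ is not convex if d) fails, and that one can take $B=0$ if $k\ge2$. Apply Lemma 3(ii). ∎

**Corollary 4 (Power Links).** *Let $F=g^r/r$ on $g>0$, read as $\log g$ for $r=0$. The conditions of Theorem 1(ii) hold exactly when $r=1$, or when $k=1$ and $\frac12\le r\le1$. In all other cases, except possibly $k=1$, $r=0$, there are dominated least squares solutions of arbitrarily small roughness.*

**Proof:** The function $1/F_g^2=g^{2-2r}$ is concave exactly for $\frac12\le r\le1$. For $k\ge2$, use Theorem 1(iii). For $k=1$ and $r\ne0$, we have $R[cf]=c^{2r}R[f]$ for $c>0$, so the sets $\mathcal F_B$, $B>0$, are dilates of each other. If d) fails, one of them is not convex, and hence none is. Apply Lemma 3(ii). ∎

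The remaining case, $k=1$ and $r=0$, is the link of the "Wp" smoother. We show next that it is a real exception.

## 3 A Sharp Converse for the "Wp" Penalty

In this section $k=1$, $I=\mathbb R$ and $G=e^h$, while $\nu$ and $p$ are arbitrary. Thus

$$f^{(\nu)}=p\,e^{h},\qquad R[f]=\int_a^b h'^2,\qquad 2\lambda h''=(-1)^\nu p\,e^hS_f^{[\nu]},$$

the last equation being (5).

We split the bound $B$ among subintervals. Given $B>0$, put

$$m=\Big\lceil\frac2\pi\sqrt{LB}\Big\rceil,\qquad d=m-1.$$

Let $\mathcal T\subset\mathbb R^d$ be the set of partitions $a=t_0<t_1<\dots<t_m=b$ whose lengths $L_j=t_j-t_{j-1}$ are at most $2L/m$. For $t\in\mathcal T$, define the *cell*

$$\mathcal C_t=\Big\{f\in\mathcal F:\ \int_{t_{j-1}}^{t_j}h_f'^2\le B_j\ \ (1\le j\le m)\Big\},\qquad B_j=B\Big(\frac2m-\frac{L_j}L\Big). \tag{9}$$

For $f\in\mathcal F_B$, the function

$$\psi_f(x)=\Big(2-\frac{R[f]}B\Big)\frac{x-a}L+\frac1B\int_a^xh_f'^2$$

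increases strictly from $0$ to $2$. The *label* $\tau(f)$ is the partition with $t_j=\psi_f^{-1}(2j/m)$. If $LB\le\pi^2/4$, then $d=0$ and the only cell is $\mathcal F_B$.

**Theorem 5.** *Let $k=1$, $G=e^h$ and $B>0$.*

*(i) Every cell is a convex subset of $\mathcal F_B$. The label is a continuous map $\mathcal F_B\to\mathcal T$, and $f\in\mathcal C_{\tau(f)}$.*

*(ii) Let $S$ be convex, and let $f$ be a solution with $R[f]=B$. Then $f$ minimizes $S$ over $\mathcal C_{\tau(f)}$. It is the only minimizer if $S[f]=\sum_{i=1}^n\ell_i(f(x_i))$, with strictly convex differentiable $\ell_i$ and $n>n_w+\nu$ design points.*

*(iii) Let $d\ge1$. Every continuous map $\mathcal F_B\to\mathbb R^{d-1}$ takes the same value at two curves whose midpoint is not in $\mathcal F_B$. In particular, $\mathcal F_B$ is convex if and only if $LB\le\pi^2/4$.*

*(iv) Let $LB>\pi^2/4$. For every design of sufficiently small mesh, there are responses for which the least squares problem (1) has two minimizers with different fitted values. There are also responses with a solution of roughness $B$ that does not minimize (1).*

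By (i), problem (1) with convex $S$ is a family of convex problems with $d$ real parameters, where $d$ does not depend on $n$, $\nu$ or $p$. By (iii), no continuous label with fewer coordinates has the property in (i).

The main step is the following lemma, proved in Appendix B. On an interval of length $\ell$, put $E(u)=\int(u'/u)^2$ for positive $u\in H^1$.

**Lemma 6.** *Let $0\le\ell B\le\pi^2/4$ and $K=\{u:E(u)\le B\}$.*

*(i) $K$ is convex.*

*(ii) If $u_0,u_1\in K$ and $E(u_0)=B$, then $E'(u_0)(u_1-u_0)\le0$. Equality holds only if $u_1/u_0$ is constant.*

**Proof of Theorem 5:** (i): The $B_j$ in (9) are nonnegative and sum to $B$, so $\mathcal C_t\subset\mathcal F_B$. Moreover,

$$L_jB_j=LB\cdot\frac{L_j}L\Big(\frac2m-\frac{L_j}L\Big)\le\frac{LB}{m^2}\le\frac{\pi^2}4.$$

By Lemma 6(i), each constraint in (9) defines a convex set of $u=e^{h_f}$. Hence $\mathcal C_t$ is convex.

For $t=\tau(f)$, the increment of $\psi_f$ over the $j$th interval gives

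$$\frac{L_j}L+\frac1B\int_{t_{j-1}}^{t_j}h_f'^2\le\frac2m,$$

with equality if $R[f]=B$. So $t\in\mathcal T$ and $f\in\mathcal C_t$. The label is continuous because $\psi_f$ has slope at least $1/L$ and depends continuously on $f$ in the supremum norm.

(ii): Since $R[f]=B$, all constraints of $\mathcal C_{\tau(f)}$ are equalities at $f$. Let $f_1$ lie in this cell. Summing Lemma 6(ii) over the intervals gives $R'[f](f_1-f)\le0$. By convexity of $S$ and Theorem 1(i),

$$S[f_1]-S[f]\ \ge\ S'[f](f_1-f)\ =\ -\lambda R'[f](f_1-f)\ \ge\ 0. \tag{10}$$

Under the further assumptions, let $S[f_1]=S[f]$. Equality in the first step of (10) gives $f_1(x_i)=f(x_i)$ for all $i$. Equality in the last step makes $h_{f_1}-h_f$ constant on each interval, and hence on $[a,b]$. So $(f_1-f)^{(\nu)}=c\,p\,e^{h_f}$ for a constant $c$.

If $c\ne0$, Rolle's theorem allows $f_1-f$ at most $n_w+\nu$ zeros. Thus $c=0$, and $f_1-f\in\mathcal P_\nu$ has more than $\nu$ zeros. Hence $f_1=f$.

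(iii): The construction involves only $h$, and $L\int h'^2$ is invariant under affine changes of $x$. We may therefore take $[a,b]=[0,d\pi/2]$. Then $B=\gamma^2L$, where $\gamma=2\sqrt{LB}/(d\pi)>1$.

Introduce $\theta\in[0,d\pi]$ by $x=\frac12(\theta-\sin\theta\cos\theta)$, so that $dx=\sin^2\theta\,d\theta$. The function $\omega(x)=\cos\theta$ lies in $H^1$ and satisfies $\omega'^2dx=d\theta$. Put $h=\gamma\omega^2/2$. Then $\int h'^2=\gamma^2d\pi/2=B$.

For a unit vector $\xi\in\mathbb R^d$, define $v_\xi\in H^1$ by $v_\xi(0)=0$ and $v_\xi'=\xi_j\omega'$ where $(j-1)\pi<\theta<j\pi$. On this piece $v_\xi-\xi_j\omega$ is constant, $\int\cos\theta\,d\theta=0$ and $\int\cos^2\theta\,d\theta=\pi/2$. Therefore

$$\int h'v_\xi'=0,\qquad\int v_\xi'^2=\pi,\qquad2\int h'v_\xi v_\xi'=\gamma\pi.$$

Let $c=\{B/(B+\pi\epsilon^2)\}^{1/2}$ and $f_\xi=T\big(p\,e^{c(h+\epsilon v_\xi)}\big)$. Then $R[f_\xi]=B$. The midpoint of $f_\xi$ and $f_{-\xi}$ has $u=e^{ch}\cosh(c\epsilon v_\xi)$, so its roughness is

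$$c^2\int\big(h'+\epsilon v_\xi'\tanh(c\epsilon v_\xi)\big)^2=B\,\frac{B+\gamma\pi\epsilon^2+O(\epsilon^4)}{B+\pi\epsilon^2},$$

uniformly in $\xi$. Fix $\epsilon>0$ so small that this exceeds $B$ for every $\xi$.

The Borsuk–Ulam theorem (Matoušek, 2003) states that a continuous map from the unit sphere of $\mathbb R^d$ to $\mathbb R^{d-1}$ identifies some antipodal pair. Apply it to the given map composed with $\xi\mapsto f_\xi$.

(iv): We first adjoin the polynomials, to obtain a closed set of fitted vectors. Fix a norm on $\mathcal P_\nu$ and let

$$\mathcal N=\Big\{P+A\,T(pe^h):\ P\in\mathcal P_\nu,\ A\ge0,\ \|P\|+A=1,\ h(a)=0,\ \textstyle\int h'^2\le B\Big\}.$$

This set is compact in $C[a,b]$, by the Arzelà–Ascoli theorem and weak lower semicontinuity of $\int h'^2$. Its nonnegative multiples form $\overline{\mathcal F}_B:=\mathcal F_B\cup\mathcal P_\nu$. By Rolle's theorem, no member of $\mathcal N$ has more than $n_w+\nu$ zeros. For $n>n_w+\nu$, the set

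$$Z=\{(f(x_1),\dots,f(x_n)):f\in\overline{\mathcal F}_B\}$$

is thus a cone over a compact set not containing $0$. Hence $Z$ is closed.

Next, $Z$ is not convex if the mesh is small. By (iii), two curves in $\mathcal F_B$ have a midpoint $\bar f\in\mathcal F\setminus\mathcal F_B$. Suppose that $Z$ is convex for designs $X_N$ with mesh tending to zero. Then $\bar f=c_Ng_N$ on $X_N$, with $c_N\ge0$ and $g_N\in\mathcal N$. Along a subsequence, $g_N\to g\in\mathcal N$ uniformly. Since $g\not\equiv0$, the $c_N$ are bounded. So $\bar f$ is a nonnegative multiple of $g$ and lies in $\overline{\mathcal F}_B$, a contradiction.

The Bunt–Motzkin theorem (Deutsch, 2001, ch. 12) states that a nonempty closed set in $\mathbb R^n$ is convex if every point has a unique nearest point in it. Hence some $y$ has two nearest points $z_0\ne z_1$ in $Z$. Let them be the fitted values of $f_0,f_1\in\overline{\mathcal F}_B$.

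If one of these curves were in $\mathcal P_\nu$, their midpoint would lie in $\overline{\mathcal F}_B$ and fit better. So both lie in $\mathcal F_B$ and minimize (1).

Finally, $|y-z_0|=|y-z_1|$ gives $S'[f_0](f_1-f_0)=-|z_1-z_0|^2\ne0$. By Theorem 1(i), $f_0$ is a solution of roughness $B$, with some parameter $\lambda$. For $s>1$, it is also a solution for the responses $z_0+s(y-z_0)$, with parameter $s\lambda$. For these responses,

$$S[f_1]-S[f_0]=(1-s)|z_1-z_0|^2<0.\qquad∎$$

The case $d=0$, combined with Theorem 1(i), gives a characterization.

**Corollary 7 ("Wp" and Monotone Smoothing).** *Let $0<(b-a)B\le\pi^2/4$, let $S$ be convex, and let $f\in\mathcal F$ satisfy $S'[f]\ne0$. Then $f$ is a global minimizer of (1) if and only if $R[f]=B$ and (5)–(6) hold for some $\lambda>0$. Under the further assumptions of Theorem 5(ii), there is at most one such $f$. The constant $\pi^2/4$ cannot be increased, even for least squares.*

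The condition can be checked on the computed curve. It allows $f^{(\nu)}/p$ to vary by a factor of up to $e^{\pi/2}\approx4.8$. For larger bounds, finitely many convex problems suffice if a small excess in roughness is tolerated.

**Corollary 8 (Arbitrary Roughness).** *Let $B,\epsilon>0$ and $M=\lceil4(1+\epsilon)LB/\pi^2\rceil$. There are at most $\{e(2+1/\epsilon)\}^M$ explicit convex sets whose union contains $\mathcal F_B$ and is contained in $\mathcal F_{(1+\epsilon)B}$.*

**Proof:** Cut $[a,b]$ into $M$ equal intervals. Bound the roughness on each by a nonnegative multiple of $\epsilon B/M$, with total at most $(1+\epsilon)B$. Each such choice defines a convex set, by Lemma 6(i). Rounding up shows that these sets cover $\mathcal F_B$. Their number is $\binom{M+M'}M\le\{e(M+M')/M\}^M$, with $M'=\lfloor M(1+1/\epsilon)\rfloor$. ∎

**Remark:** In Corollary 7, problem (1) cannot be replaced by (2), although the two are treated as interchangeable in Mächler (1995). Any least squares solution $f$ satisfies, for all $f_1\in\mathcal F$,

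$$S[f_1]-S[f]=\sum_i\big(f_1(x_i)-f(x_i)\big)^2-\lambda R'[f](f_1-f). \tag{11}$$

By Lemma 3(i), we can take such an $f$ with $0<LR[f]<\pi^2/4$. Then $R'[f]\ne0$, and $R'[f]f=0$ by scale invariance. Choose $g\in\mathcal F$ near $f$ with $R'[f]g>0$, and put $f_1=cg$. For large $c$,

$$\Delta:=R[f_1]-R[f]-R'[f](f_1-f)<0.$$

Now multiply the residuals and $\lambda$ by $s>0$. Then $f$ remains a solution and minimizes (1) with $B=R[f]$. By (11),

$$J_{s\lambda}[f_1]-J_{s\lambda}[f]=\sum_i\big(f_1(x_i)-f(x_i)\big)^2+s\lambda\Delta,$$

which is negative for large $s$. Since $f$ is stationary for no other parameter, it minimizes (2) for none.

## 4 Summary

For $k\ge1$ and the links of section 2, the boundary value problem characterizes the penalized estimate for all convex scatter terms exactly under condition d) of Theorem 1. Otherwise it has dominated solutions for some least squares data.

For the "Wp" penalty with convex scatter, a solution of roughness $B>0$ minimizes the restricted problem if $(b-a)B\le\pi^2/4$. For every $B>0$ it is optimal in a convex cell, and the cells are indexed by the least possible number of continuous parameters. These statements concern fixed inflection points; the outer minimization over their positions is not addressed.

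## Appendix A Least Squares Data with Prescribed Solutions

**Proof of Lemma 3:** (i): Let $f_0$ have polynomial part $P_0$, and put $h_0=h_{f_0}$. Choose $\delta>0$ so that the closed $\delta$-neighborhood of $h_0([a,b])$ lies in $I$. Let $D\subset\mathcal F$ be defined by $\|h_f-h_0\|_\infty\le\delta$ and $\|P-P_0\|\le1$.

If $R$ is bounded along a sequence in $D$, the $h_f$ are bounded in $H^k$. Along a subsequence they converge weakly in $H^k$ and uniformly, and the curves converge uniformly to an element of $D$. As $R$ is lower semicontinuous under this convergence,

$$R[f]+N\sum_{x_i\in X_N}\big(f(x_i)-f_0(x_i)\big)^2 \tag{12}$$

has a minimizer $f_N$ in $D$.

Comparison with $f_0$ gives $R[f_N]\le R[f_0]$, and $|f_N-f_0|^2\le R[f_0]/N$ on $X_N$. So every subsequential limit of the above kind equals $f_0$. Thus the polynomial parts converge to $P_0$, and $h_{f_N}\to h_0$ weakly in $H^k$. The bound $R[f_N]\le R[f_0]$ makes this convergence strong. Hence $f_N\to f_0$ in $\mathcal F$.

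For large $N$, the curve $f_N$ is interior to $D$ and therefore stationary for (12):

$$R'[f_N]\eta=\sum_ic_i\eta(x_i),\qquad c_i=2N\big(f_0(x_i)-f_N(x_i)\big).$$

The responses $y_i=f_N(x_i)+\lambda c_i/2$ give $S'[f_N]=-\lambda R'[f_N]$. By Theorem 1(i), whose proof does not use this lemma, $f_N$ is a solution.

(ii): Choose $g_0,f_1\in\mathcal F_B$ such that $e(t)=R[(1-t)g_0+tf_1]$ exceeds $B$ somewhere in $(0,1)$. As $e(0)\le B$, the mean value theorem gives $t_0\in(0,1)$ with $B<e(t_0)<B'$ and $\dot e(t_0)>0$. The curve $f_0=(1-t_0)g_0+t_0f_1$ then satisfies

$$R[f_1]<R[f_0]<B',\qquad R'[f_0](f_1-f_0)>0.$$

Take any designs with mesh tending to zero, and let $f_N$ be as in (i). For large $N$, these strict inequalities hold with $f_N$ in place of $f_0$. Neither $f_N$ nor $f_1$ depends on $\lambda$. Identity (11), which holds for every $k$ and $G$, now gives $S[f_1]<S[f_N]$ for all large $\lambda$.

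Since the sequence of designs was arbitrary, the conclusion holds for every design of sufficiently small mesh. ∎

## Appendix B An Opial-Type Inequality and the Constant $\pi^2/4$

Integrals in this appendix are over an interval of length $\ell$. The following inequality is of the kind studied by Boyd (1969) for functions vanishing at an end point. We prove the form with a free constant by a change of variable.

**Lemma 9.** *For $v\in H^1$,*

$$\min_{c\in\mathbb R}\int(v-c)^2v'^2\le\frac\ell{\pi^2}\Big(\int v'^2\Big)^2.$$

**Proof:** First let $v\in C^1$ and $\epsilon>0$. Introduce the variable $s$ by $ds=(v'^2+\epsilon)\,dx$. It runs over an interval of length $\Theta=\int v'^2+\epsilon\ell$, and

$$\int\Big(\frac{dv}{ds}\Big)^2ds=\int\frac{v'^2}{v'^2+\epsilon}\,dx\le\ell.$$

Let $c$ be the mean of $v$ with respect to $ds$. Wirtinger's inequality on an interval gives

$$\int(v-c)^2v'^2\,dx\le\int(v-c)^2ds\le\frac{\Theta^2}{\pi^2}\int\Big(\frac{dv}{ds}\Big)^2ds\le\frac{\Theta^2\ell}{\pi^2}.$$

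Let $\epsilon\to0$. For general $v$, approximate in $H^1$ by $C^1$ functions. The constants $c$ stay bounded, so the inequality passes to the limit along a subsequence. ∎

**Proof of Lemma 6:** (i): For positive $u_0,u_1\in H^1$, put $u_t=(1-t)u_0+tu_1$ and $e(t)=E(u_t)$. With $h=\log u_t$ and $v=(u_1-u_0)/u_t$, formula (4) gives

$$\dot e=2\int h'v',\qquad\ddot e=2\int v'^2-4\int h'vv'.$$

Where $\dot e=0$, we may replace $v$ by $v-c$ in the last integral. The Cauchy–Schwarz inequality and Lemma 9 then yield

$$\ddot e\ \ge\ 2\Big(1-\frac2\pi\sqrt{\ell e}\Big)\int v'^2.$$

If $v'\equiv0$ for some $t$, then $u_0$ and $u_1$ are proportional and $e$ is constant. Otherwise $e$ has no interior maximum of height less than $B^*=\pi^2/(4\ell)$. In both cases,

$$\max_{[0,1]}e<B^*\quad\Longrightarrow\quad\max_{[0,1]}e=\max\{e(0),e(1)\}. \tag{13}$$

Now let $u_0,u_1\in K$. We exclude higher maxima by deforming the end points to constants. For $0\le s\le1$, put

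$$\Psi(s)=\max_{0\le t\le1}E\big((1-t)u_0^s+tu_1^s\big).$$

This function is continuous, $\Psi(0)=0$, and $E(u_i^s)=s^2E(u_i)\le s^2B$.

For $s<1$ we have $s^2B<B^*$. By (13), the subsets $\{\Psi(s)<B^*\}$ and $\{\Psi(s)\le s^2B\}$ of $[0,1)$ therefore coincide. This set is open and closed in $[0,1)$ and contains $0$, so it is all of $[0,1)$. Letting $s\to1$ gives $\Psi(1)\le B$.

(ii): If $B=0$, both functions are constant. Let $B>0$. By (i), the nonzero functional $\Lambda=E'(u_0)$ satisfies $\Lambda(u-u_0)\le0$ on $K$. The inequality is then strict on the interior of $K$.

Suppose that $\Lambda(u_1-u_0)=0$. Then no $u_t$ is interior to $K$, so $e(t)=B$ for all $t\in[0,1]$. With $h=\log u_0$ and $v=u_1/u_0-1$, this reads

$$2t\int\frac{h'v'}{1+tv}+t^2\int\frac{v'^2}{(1+tv)^2}=0.$$

Comparing powers of $t$ shows that

$$2\int h'v'\varphi(v)=\int v'^2\varphi'(v)$$

for every polynomial $\varphi$. By approximation, the identity holds for every $\varphi\in C^1$.

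Take $\varphi(v)=q^2$, where $q=\exp\{N(v-\max v)/2\}$ and $N>0$. The identity becomes $\int q'^2=\int h'qq'$. Hence

$$\int q'^2\le\int_{\{v'\ne0\}}h'^2q^2.$$

Since $v'=0$ a.e. on $\{v=\max v\}$, the right side tends to $0$ as $N\to\infty$, by dominated convergence. If $v$ were not constant, we would have $\ell\int q'^2\ge(\max q-\min q)^2\to1$. So $v$ is constant. ∎
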